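\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Sample Complexity of Distinguishing Block Models and of Selecting Their Dimension and Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vertices a graph needs before the embedding dimension and the number of clusters of its stochastic block model can be determined. We answer this up to constant factors, for each individual model and at every edge density. Block proportions are assumed bounded below and edge probabilities of a common order, but no separation between blocks and no eigenvalue gap is assumed. The first contribution is a formula, in terms of signed moments of colored trees, for the number of vertices needed to distinguish any two such models. Its lower bound holds for all tests, and rests on a bound for the Kullback--Leibler divergence between two latent variable graphs by their connected subgraph moments. The second contribution is a single polynomial-time procedure, based on an extended adjacency spectral embedding, which attains the formula for all pairs of models and selects the dimension and the number of clusters simultaneously. Among procedures that rarely overestimate, it is optimal at every model. For the dimension we obtain the required size in closed form. It can be as small as the square root of the size at which the last informative eigenvalue appears in the scree plot, and it can be too small for any vertex to be clustered.
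\end{abstract}

\noindent{\it Keywords:} Stochastic block model, model selection, adjacency spectral embedding, method of moments, instance optimality.

\section{Introduction}

Spectral clustering of a graph calls for two integers, the embedding dimension $d$ and the number of clusters $K$. In a stochastic block model these are the rank of the block connectivity matrix $B$ and the number of its distinct rows. \citet{yang} argue that the two should be chosen together, by fitting a Gaussian mixture to an embedding whose dimension is deliberately too large, and \citet{passino} give a Bayesian treatment. The consistency theorem of \citet{yang} treats the embedded vertices as an independent sample from a fixed, conjectured mixture. It leaves open how much a joint choice can gain, and what the best possible choice would achieve. These questions arise when the model is close to a simpler one, so they call for bounds that are uniform in the model.

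The dimension is usually read from the eigenvalues of the adjacency matrix \citep{zhu,chatterjee}. This works once the last informative eigenvalue rises above the noise. When the blocks are well separated, $B$ can be estimated much more accurately than this suggests \citep{tang}, and its rank can be estimated after clustering \citep{jiang}. We know of no result that gives the graph size needed in general.

The number of clusters has been estimated by goodness-of-fit tests and by penalized likelihood \citep{lei,wang}. For full-rank degree-corrected models, \citet{jin} identify the worst-case signal-to-noise ratio in terms of the smallest informative eigenvalue. A worst-case bound does not say what is possible at a given model, and a low-rank model can have many more clusters than eigenvalues.

Both problems reduce to a more basic one: given two block models, how many vertices does it take to tell them apart? The answer is known when one of them is an Erd\H{o}s--R\'enyi graph. Sharp thresholds in sparse graphs go back to \citet{mossel} and \citet{banks}. \citet{cammarata} find the order of the detection boundary for general alternatives with a bounded number of communities, and \citet{bangachev} determine which signed subgraph counts attain it among polynomials of constant degree. When both models have community structure, the second moment method used for these lower bounds has no simple null distribution to work with. \citet{rush} and \citet{skeja} treat particular pairs of this kind, with lower bounds for low-degree polynomial tests. For Gaussian mixtures, by contrast, statistical distance is known to be governed by finitely many moments \citep{heinrich,wu,doss}.

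In this paper we prove the corresponding statement for graphs. We define an explicit quantity $\eps(\theta,\theta')$ and show that the number of vertices needed to distinguish the models $\theta$ and $\theta'$ is of order $1/\eps(\theta,\theta')$ (Theorem~\ref{thm:pair}). One confidence set, computable in polynomial time, attains this for all pairs at once. It yields estimates of $d$ and $K$ that are optimal at every model (Theorem~\ref{thm:select}). We then compute the size needed for $d$ in closed form (Theorem~\ref{thm:dim}). The answer confirms the thesis of \citet{yang} in a quantitative form: cluster structure helps to determine the dimension, even when the clusters themselves cannot be recovered. No distributional conjecture about the embedding is used.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:distance} gives the formula and a probability model for the embedding. Section~\ref{sec:sms} treats simultaneous model selection, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

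\section{Background}
\label{sec:background}

\subsection{Stochastic block model}

Fix $b\in(0,1/4]$ and put $D=\lfloor 1/b\rfloor$. The edge density is governed by $\rho\in(0,1-b]$, which may depend on the number of vertices in any way.

\begin{definition}[Stochastic block model]
Let $\Theta$ be the set of pairs $\theta=(\pi,B)$, where $\pi$ is a probability vector of some length $k$ with entries at least $b$, and $B$ is a symmetric $k\times k$ matrix with entries in $[b\rho,\rho]$. Under $P^n_\theta$, memberships $\tau_1,\dots,\tau_n$ are drawn independently from $\pi$. Given these, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $B_{\tau_i\tau_j}$. Only $A$ is observed. We write $d(\theta)$ for the rank of $B$ and $K(\theta)$ for the number of its distinct rows.
\end{definition}

Thus $d(\theta)\le K(\theta)\le k\le D$. The matrix $B$ may be indefinite, and its rows may be arbitrarily close. The letter $C$ denotes a constant that may change from line to line. Constants, including those implied by $\asymp$ and $\lesssim$, depend only on $b$, and on the error level $\alpha$ where one is present. They never depend on $n$, $\rho$ or the models. We write $s_j(M)$ for the $j$th largest singular value of a matrix $M$, $\|M\|$ for its spectral norm and $\|M\|_\infty$ for its largest absolute entry.

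\subsection{Spectral graph clustering and sequential model selection}

Two graph sizes serve as benchmarks. The $d$th singular value of $(B_{\tau_i\tau_j})_{ij}$ is of order $ns_d(B)$, and the noise in the spectrum of $A$ is of order $\sqrt{n\rho}$. The scree plot therefore shows the dimension when $n$ is of order $\rho/s_d(B)^2$. Next, define the distance between blocks $x$ and $y$ by
\[
\delta(x,y)=\rho^{-1/2}\max_{l}|B_{xl}-B_{yl}|.
\]
Even if all other memberships are known, the Kullback--Leibler divergence between the hypotheses $\tau_i=x$ and $\tau_i=y$ is at most $Cn\delta(x,y)^2$. Clustering these two blocks therefore needs $n\gtrsim\delta(x,y)^{-2}$. Model selection can be far easier than either benchmark.

\section{Distance Between Block Models}
\label{sec:distance}

\subsection{Colored tree moments}

We compare two models by grouping their blocks into common colors, and then comparing what is left within the colors. For a graph $H$, let $v(H)$ and $e(H)$ be its numbers of vertices and edges.

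\begin{definition}[Tree distance]
\label{def:eps}
Let $\theta=(\pi,B)$ and $\theta'=(\pi',B')$ have $k$ and $k'$ blocks. A \emph{common coloring} $\gamma$ consists of surjections $\sigma:[k]\to[r]$ and $\sigma':[k']\to[r]$, and a symmetric $r\times r$ matrix $Q$ with entries in $[b\rho,\rho]$. The \emph{residual} of $\theta$ is
\[
R_{xy}=(B_{xy}-Q_{\sigma(x)\sigma(y)})/\sqrt\rho .
\]
For a tree $T$ whose vertices $u$ carry colors $a_u\in[r]$, the \emph{tree moment} is
\[
t(T)=\sum_{x:V(T)\to[k]}\ \prod_{u}\pi_{x_u}1\{\sigma(x_u)=a_u\}\prod_{uw\in E(T)}R_{x_ux_w}.
\]
Define $R'$ and $t'(T)$ from $\theta'$ in the same way, with the same $Q$, and put
\[
\eps_\gamma=\max\Big\{\|R\|_\infty^2,\ \|R'\|_\infty^2,\ \sup_T|t(T)-t'(T)|^{2/v(T)}\Big\},
\qquad
\eps(\theta,\theta')=\inf_\gamma\eps_\gamma .
\]
\end{definition}

The single vertex counts as a tree. Its moment is the weight $\bar\pi_a$ of its color $a$. Always $\eps\le2$. Tree moments were used to fit network models by \citet{bickel}, and the exponent $1/v(T)$ appears in \citet{bangachev}. The minimization over colorings resembles color refinement, whose connection with tree counts is due to \citet{dvorak}.

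Only finitely many trees matter. Let $\mathcal X$ be a finite colored set, $1_a$ the indicator of color $a$, and $\mathsf U$ a matrix acting on functions on $\mathcal X$. If a rooted colored tree $T$ has root color $a$ and subtrees $T_1,\dots,T_j$ below the root, its \emph{tree function} is
\[
f_T=1_a\prod_{i=1}^j\mathsf Uf_{T_i}.
\]
For $\mathsf U=(R_{xy}\pi_y)$ we have $t(T)=\sum_x\pi_xf_T(x)$.

\begin{lemma}
\label{lem:finite}
There is an integer $m=m(b)\ge1$ with the following property. If $|\mathcal X|\le2D$ and $\|\mathsf U\|_\infty\le\kappa$, then every $f_T$ is a linear combination of the $f_S$ with $e(S)\le m$, with coefficients of absolute sum at most $C(b,\kappa)^{v(T)}$.
\end{lemma}

This $m$ is fixed from now on.

\subsection{Distinguishability results}

\begin{theorem}[Sample complexity of distinguishing two models]
\label{thm:pair}
Let $\theta,\theta'\in\Theta$ and $\eps=\eps(\theta,\theta')$.

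a) There is $c_0>0$ such that $n\eps<c_0$ implies $\KL(P_\theta^n\,\|\,P_{\theta'}^n)\le Cn\eps$.

b) For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, if $n\eps>C_\alpha$, some test between $P^n_\theta$ and $P^n_{\theta'}$ has both error probabilities at most $\alpha$.

\noindent In particular, the least $n$ at which the total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ reaches $1/2$ is $\asymp1/\eps(\theta,\theta')$.
\end{theorem}

Part a) comes from the following inequality. It needs no correspondence between the latent variables of the two models, and it applies even when both are far from every graph with independent edges.

\begin{proposition}[Connected subgraph bound]
\label{prop:kl}
Let $P$ be the law of a graph on $[n]$ obtained by drawing independent, finitely valued latent variables $x_1,\dots,x_n$, and then independent edges with probabilities $p_{ij}(x_i,x_j)$. Given numbers $q_{ij}\in(0,1)$, put
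\[
u_{ij}=\frac{p_{ij}-q_{ij}}{\sqrt{q_{ij}(1-q_{ij})}},\qquad w(H)=\E\prod_{ij\in E(H)}u_{ij}.
\]
Let $P'$ be a second such law, with $w'(H)$ defined from the same $q_{ij}$. There is $\beta=\beta(b)>0$ such that, if both models satisfy $p_{ij}\ge bq_{ij}$, $1-p_{ij}\ge b(1-q_{ij})$ and $u_{ij}^2\le\beta/n$, then
\[
\KL(P\,\|\,P')\le4n\max_i\sum_{H\ni i}(8/b)^{e(H)}\big(w(H)-w'(H)\big)^2 .
\]
The sum is over connected graphs $H$ on subsets of $[n]$ that contain $i$ and have at least one edge.
\end{proposition}

The proof adds one vertex at a time and controls posterior expectations by a cavity argument, a combination used for geometric graphs by \citet{liu}. Sums over connected graphs also appear in the low-degree bounds of \citet{schramm}. Here there is no restriction on degree, and two different posteriors are compared on the same graph.

\subsection{A probability model for the extended embedding}
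\label{sec:embedding}

The upper bound uses an embedding of dimension $D$, which is generally larger than $d$, as in \citet{yang}. We compute it out of sample \citep{levin} and in several conditionally independent views \citep{anandkumar}. Fix $\alpha\in(0,1)$ and put $L=2D4^Dm$.

\begin{definition}[Multi-view extended embedding]
\label{def:embedding}
Call the first $n_0=\lfloor n/2\rfloor$ vertices \emph{anchors}. In the graph they induce, delete all edges at vertices of degree above $2n\rho/\alpha$, and call the resulting adjacency matrix $\tilde A$. Let $\hat U\in\R^{n_0\times D}$, with rows $\hat U_j$, hold orthonormal eigenvectors of $\tilde A$ for its $D$ eigenvalues of largest modulus. Give the anchors independent uniform labels $\ell_j\in[L]$. The $l$th \emph{view} of a non-anchor $i$ is
\[
Y_i^l=L\rho^{-1/2}\sum_{j:\,\ell_j=l}A_{ij}\hat U_j\in\R^D .
\]
\end{definition}

Fix disjoint groups $I_1,\dots,I_{m+1}$ of non-anchors, each of size $\lfloor n/(2m+2)\rfloor$. A \emph{multilinear monomial} in $Y_i=(Y_i^1,\dots,Y_i^L)$ is a product of at most one coordinate from each view; the constant $1$ is included. Let $S$ be the vector of all the averages
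\begin{equation}
\label{eq:S}
\underset{i_1\in I_1,\dots,i_{m+1}\in I_{m+1}}{\operatorname{avg}}\ \prod_{u=1}^{m+1}\phi_u(Y_{i_u})\prod_{uw\in E(F)}A_{i_ui_w},
\end{equation}
where $F$ is a forest on $[m+1]$ and the $\phi_u$ are multilinear monomials. Its dimension $p_*$ depends only on $b$.

\begin{model}[Gaussian mixture for the views]
\label{mod:gmm}
Let $\theta\in\Theta$, and let $\zeta$ assign a mean $z_x^l\in\R^D$ and a covariance matrix $\Sigma_x^l$ to each block $x$ and view $l$. The non-anchors form a graph drawn from $\theta$. Given their memberships, the views $Y_i^l\sim N(z^l_{\tau_i},\Sigma^l_{\tau_i})$ are independent of each other and of that graph. Write $\mu(\theta,\zeta)$ and $\Omega(\theta,\zeta)$ for the mean and covariance of $S$ in this model. We call $\zeta$ \emph{admissible} for $\theta$ if, for all $x,y,l$,
\begin{equation}
\label{eq:adm}
\operatorname{tr}\Sigma_x^l\le\Lambda^2,\qquad |z_x^l-z_x^1|\le\Lambda,\qquad \sqrt n\,\delta(x,y)\le\Lambda\big(1+|z_x^1-z_y^1|\big),
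\end{equation}
where $\Lambda\ge1$ is the constant in the next proposition.
\end{model}

The views are not Gaussian. However, we use only two moments of $S$, and for these the model is exact.

\begin{proposition}
\label{prop:embedding}
Let $\mathcal G$ consist of the memberships, mutual edges and labels of the anchors. Under $P_\theta^n$ there is a $\mathcal G$-measurable $\zeta$ such that $S$ has conditional mean $\mu(\theta,\zeta)$ and conditional covariance $\Omega(\theta,\zeta)$ given $\mathcal G$. There are $\Lambda$ and $n_*$, depending only on $b$ and $\alpha$, such that for $n\ge n_*$ this $\zeta$ is admissible with probability at least $1-\alpha/2$.
\end{proposition}

\section{Simultaneous Model Selection}
\label{sec:sms}

\subsection{Simultaneous model selection framework}

Every model is arbitrarily close to models with more blocks and higher rank. As in other problems of this type \citep{donoho}, the data can give only lower confidence bounds for $d$ and $K$. Call an estimator $\tilde d$ \emph{honest} at level $\alpha$ if $P_\theta^n(\tilde d>d(\theta))\le\alpha$ for all $\theta\in\Theta$, and likewise for $K$. Some such requirement is needed for optimality at a single model to have meaning, since a constant estimator is perfect wherever it happens to be right. Define
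\[
N_d(\theta)=\sup_{\theta':\,d(\theta')<d(\theta)}\frac1{\eps(\theta,\theta')},\qquad
N_K(\theta)=\sup_{\theta':\,K(\theta')<K(\theta)}\frac1{\eps(\theta,\theta')},
\]
where an empty supremum is zero.

We collect all models that fit the observed moments, in the manner of the confidence sets of \citet{stock}. For $n\ge n_*$, let $\mathcal C$ be the set of $\theta\in\Theta$ for which some admissible $\zeta$ satisfies
\begin{equation}
\label{eq:C}
\big(S-\mu(\theta,\zeta)\big)\big(S-\mu(\theta,\zeta)\big)^T\preceq\frac{2p_*}{\alpha}\,\Omega(\theta,\zeta).
\end{equation}
For $n<n_*$ let $\mathcal C=\Theta$. The estimates are
\begin{equation}
\label{eq:est}
\hat d=\min_{\theta\in\mathcal C}d(\theta),\qquad \hat K=\min_{\theta\in\mathcal C}K(\theta),
\end{equation}
with $\hat d=\hat K=1$ if $\mathcal C$ is empty.

\subsection{Optimality of model parameter estimates}

\begin{theorem}[Optimal selection at every model]
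\label{thm:select}
For each $\alpha\in(0,1)$ there is $C_\alpha$ such that the following hold for all $n$ and all $\theta\in\Theta$.

a) $P_\theta^n(\theta\in\mathcal C)\ge1-\alpha$, and any two members of $\mathcal C$ are at tree distance at most $C_\alpha/n$.

b) On the event $\theta\in\mathcal C$ we have $\hat d\le d(\theta)$ and $\hat K\le K(\theta)$. On the same event, $\hat d=d(\theta)$ if $n>C_\alpha N_d(\theta)$, and $\hat K=K(\theta)$ if $n>C_\alpha N_K(\theta)$.

c) If $d(\theta)\ge2$, every estimator $\tilde d$ that is honest at level $\alpha$ satisfies
\[
P^n_\theta\big(\tilde d=d(\theta)\big)\le\alpha+C\sqrt{n/N_d(\theta)} .
\]
The same holds with $K$ in place of $d$.
\end{theorem}

The set $\mathcal C$ also estimates the model as a whole. By Theorem~\ref{thm:pair}, on the event $\theta\in\mathcal C$ every $\hat\theta\in\mathcal C$ satisfies $\KL(P_\theta^{n'}\|P_{\hat\theta}^{n'})\le Cn'/n$ for $n'\le n/C$. Graphs with $o(n)$ vertices simulated from $\hat\theta$ are thus indistinguishable from graphs drawn from the truth, uniformly over $\Theta$.

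The benchmarks of Section~\ref{sec:background} are upper bounds:
\begin{equation}
\label{eq:bench}
N_d\lesssim\rho/s_d(B)^2,\qquad N_K\lesssim\delta_{\min}^{-2},
\end{equation}
where $d=d(\theta)$ and $\delta_{\min}$ is the least nonzero $\delta(x,y)$. Indeed, given a common coloring, choose for each block $x$ of $\theta$ a block $x'$ of $\theta'$ with the same color. The matrix $(B'_{x'y'})$ is within $2\sqrt{\rho\eps_\gamma}$ of $B$ in each entry. It has rank at least $d$ if $2D\sqrt{\rho\eps_\gamma}<s_d(B)$, and at least $K(\theta)$ distinct rows if $4\sqrt{\eps_\gamma}<\delta_{\min}$.

The definition of $N_d$ involves a search over competing models, but the answer can be computed from $\theta$ alone. For real $n\ge1$, link the blocks $x$ and $y$ when $\delta(x,y)\le n^{-1/2}$, and color the blocks by connected component. Let $Q$ hold the $\pi$-weighted averages of $B$ over pairs of colors, and let $R$ be the residual. Form tree functions with $\mathsf U=(\sqrt nR_{xy}\pi_y)$, whose entries are at most $2D$ in absolute value. Let $\mathcal F_n$ list the functions
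\[
1_a/\bar\pi_a\quad\text{for each color }a,\qquad f_T-\E_\pi[f_T\mid\text{color}]\quad\text{for each $T$ with }e(T)\le m,
\]
and put
\[
M_n=\Big(\sum_{x,y}\pi_xf(x)\,B_{xy}\,\pi_yg(y)\Big)_{f,g\in\mathcal F_n}.
\]

\begin{theorem}[Sample complexity of the dimension]
\label{thm:dim}
If $d=d(\theta)\ge2$ and the entries of $B$ lie in $[2b\rho,\rho/2]$, then
\[
\max\{N_d(\theta),1/\rho\}\asymp\inf\big\{n\ge1/\rho:\ s_d(M_n)\ge\sqrt\rho/n\big\}.
\]
\end{theorem}

One may read $M_n$ as the matrix $B$ seen through the soft clustering that $n$ vertices allow, and $\sqrt\rho/n$ as the standard error of an edge density. Since $s_d(M_n)\le Cs_d(B)$, the theorem and \eqref{eq:bench} place the required size between $\sqrt\rho/s_d(B)$ and its square.

\subsection{Algorithm for simultaneous model selection}

The procedure is summarized in Algorithm~\ref{alg}. It never truncates the embedding and never assigns a vertex to a cluster.

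\begin{algorithm}[ht]
\caption{Simultaneous model selection by tree moments}
\label{alg}
\textbf{Input:} The adjacency matrix $A$; the bounds $b$ and $\rho$; a level $\alpha$
\begin{algorithmic}[1]
\State Compute the views $Y_i^l$ of Definition~\ref{def:embedding}
\State Compute the vector $S$ in \eqref{eq:S}
\State For each pair $(d,K)$ with $d\le K\le D$, decide whether some $\theta\in\Theta$ with these parameters and some $\zeta$ satisfy \eqref{eq:adm} and \eqref{eq:C}
\end{algorithmic}
\textbf{Output:} The estimates $(\hat d,\hat K)$ in \eqref{eq:est}
\end{algorithm}

\section{Examples}
\label{sec:examples}

\subsection{The dimension of a two-block model}

\begin{corollary}
\label{cor:two}
Let $B$ be a $2\times2$ matrix of rank two with entries in $[2b\rho,\rho/2]$. Put $\lambda=s_2(B)$, and let $a=|(B\pi)_1-(B\pi)_2|$ be the gap between the mean connection probabilities of the two blocks. Then
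\[
\max\{N_d,1/\rho\}\asymp\max\Big\{\frac1\rho,\ \frac{\sqrt\rho}{\lambda},\ \min\Big\{\frac{\rho^{3/4}}{a\sqrt\lambda},\frac{\rho}{\lambda^2}\Big\}\Big\}.
\]
\end{corollary}

For dense graphs there are three regimes:
\[
N_d\asymp
\begin{cases}
\lambda^{-1}, & a\ge\lambda^{1/2},\\
a^{-1}\lambda^{-1/2}, & \lambda^{3/2}\le a\le\lambda^{1/2},\\
\lambda^{-2}, & a\le\lambda^{3/2}.
\end{cases}
\]
The scree plot benchmark is optimal only in the last. If $\lambda^{3/2}\ll a\ll\lambda^{1/2}$, then $N_d$ is much smaller than both $\lambda^{-2}$ and $\delta(1,2)^{-2}$. The dimension can then be determined although the second eigenvalue is hidden in the noise and no vertex can be clustered.

The simulation model of \citet{yang} has $\pi=(1/2,1/2)$, diagonal entries $0.2$ and $0.1$, and off-diagonal entry $p$. Its rank drops at $p_0=\sqrt{0.02}$. Near $p_0$ we have $a\asymp1$ and $\lambda\asymp|p-p_0|$, so $N_d\asymp|p-p_0|^{-1}$. Suppose that $n^{-1}\ll|p-p_0|\ll n^{-1/2}$. Then Algorithm~\ref{alg} finds $d=2$ with probability at least $1-\alpha$. On the other hand, the graphs at $p$ and $p_0$ can be coupled so that one contains the other and the difference has maximum degree $O_P(n|p-p_0|+\log n)$. By Weyl's inequality their scree plots differ by $o_P(\sqrt n)$, a vanishing fraction of the noise level. A rule that is stable under perturbations of this size cannot be right in both cases.

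\subsection{The number of clusters after a block is split}

Fix $\rho$ and distinct latent positions $\nu_1,\dots,\nu_r$ that span $\R^d$ and have all inner products in $(b,1)$. Give them weights $\bar\pi_1,\dots,\bar\pi_r$. Replace $\nu_1$ by the positions $\nu_1+\omega\xi$, where $\xi$ has a fixed centered law with $j\ge2$ atoms and all resulting block weights are at least $b$. Let $B$ be $\rho$ times the Gram matrix of the positions. Call a law on $\R^d$ \emph{simpler} if it has fewer than $j$ atoms, each of mass at least $b/\bar\pi_1$. Let $q$ be the least integer such that no simpler law shares all moments of $\xi$ up to degree $q$.

\begin{corollary}
\label{cor:split}
As $\omega\to0$, $N_K\asymp\omega^{-2q/(q+1)}$, with constants depending on the example.
\end{corollary}

Clustering the new blocks needs order $\omega^{-2}$ vertices, so counting them is always easier. If the atoms are collinear and $b$ is small enough, Gaussian quadrature gives $q=2j-2$, as for univariate mixtures \citep{heinrich,wu}.

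\subsection{Computational considerations}

Algorithm~\ref{alg} needs one truncated eigendecomposition. Because the groups $I_u$ are disjoint, each average in \eqref{eq:S} can be summed from the leaves to the roots, in time linear in the number of vertices and edges. The last step concerns a bounded number of polynomial inequalities of bounded degree in a bounded number of variables, so it takes a bounded number of real arithmetic operations \citep{basu}. Hence, within $\Theta$, a computationally unrestricted test can save at most a constant factor in the number of vertices. The constants involved are very large, and our proof gives no explicit value of $m$. The algorithm shows what is attainable and is not meant for use as it stands.

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to constants, the number of vertices needed to distinguish any two block models with blocks of comparable size and edge probabilities of comparable order. This gives the graph size needed to select the dimension and the number of clusters at each model, and one simultaneous procedure attains it everywhere.

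The constants hide sharp transitions such as the Kesten--Stigum threshold, which we do not locate. Blocks of vanishing size and degree correction are not covered, and the order $\rho$ of the edge density is taken as known. We also make no claim about the BIC procedure of \citet{yang}. It would be useful to know which practical likelihood-based methods attain the rates found here.

\section{Appendix}

\subsection{Two lemmas on tree moments}

\noindent\textbf{Proof of Lemma~\ref{lem:finite}.}
There are finitely many colored sets $\mathcal X$ to consider, so fix one. Regard the entries of $\mathsf U$ as indeterminates. By Hilbert's basis theorem, the submodule of $\R[\mathsf U]^{\mathcal X}$ generated by all the $f_T$ is generated by those with at most $m$ edges, for some $m$. If $e(S),e(S')\le m$, then each of $1_a\mathsf Uf_S$ and $f_Sf_{S'}$ is zero or a tree function. It is therefore a combination of the generators with polynomial coefficients. The absolute sums of these coefficients are at most some $C_0\ge1$ on the set $\|\mathsf U\|_\infty\le\kappa$.

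Now fix a numerical $\mathsf U$, and let $\|f\|_*$ be the least absolute sum of coefficients in a representation of $f$ by the generators. By linearity, $\|1_a\mathsf Uf\|_*\le C_0\|f\|_*$ and $\|fg\|_*\le C_0\|f\|_*\|g\|_*$. The function $f_T$ is built from color indicators by at most $2e(T)$ of these operations, so $\|f_T\|_*\le C_0^{2e(T)}$. \hfill$\blacksquare$

\begin{lemma}
\label{lem:merge}
Let $\eps_\gamma\le\eps_1\le\eps_2$. Let $\tilde\gamma$ be obtained from $\gamma$ by merging colors and choosing a new matrix $\tilde Q$, with residual $\|\tilde R\|_\infty\le\sqrt{\eps_2}$. Then $\|\tilde R'\|_\infty\le3\sqrt{\eps_2}$, and for all $T$,
\[
|\tilde t(T)-\tilde t'(T)|\le C^{v(T)}\eps_1^{1/2}\eps_2^{e(T)/2}.
\]
\end{lemma}

\noindent\textbf{Proof.}
We have $\tilde R=R+W$ and $\tilde R'=R'+W$, where $W$ is the same function of the old colors in both models and $|W|\le2\sqrt{\eps_2}$. Expand $\tilde t(T)$ over the old colors of the vertices and over the set of edges that carry $W$. There are at most $C^{v(T)}$ terms. Each is a product of entries of $W$ and of the moments $t(T_i)$ of the components left by deleting those edges. The same expansion holds for $\tilde t'(T)$. Both $|t(T_i)|$ and $|t'(T_i)|$ are at most $\eps_1^{e(T_i)/2}$, and their difference is at most $\eps_1^{(e(T_i)+1)/2}$. Replace the factors one at a time. \hfill$\blacksquare$

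\subsection{The lower bound}

We first count graphs. The number of trees in $[n]$ with $v$ vertices that contain $i$ is $\binom{n-1}{v-1}v^{v-2}\le3^vn^{v-1}$. Every connected graph is a spanning tree together with further edges. If each edge has weight $y/n$, the possible sets of further edges have total weight at most $(1+y/n)^{v^2/2}\le\exp(yv/2)$. The nonempty sets have total weight at most $(v^2y/n)\exp(yv/2)$. Hence, for $0<y\le1/10$,
\begin{equation}
\label{eq:count}
\sum_{H\ni i}(y/n)^{e(H)}\le Cy,\qquad
\sum_{H\ni i,\ H\text{ not a tree}}(y/n)^{e(H)}\le Cy^3/n ,
\end{equation}
where $H$ ranges over the graphs in Proposition~\ref{prop:kl}.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:kl}.}
For $V\subset[n]$, let $\langle\cdot\rangle_V$ and $\langle\cdot\rangle'_V$ be the posterior expectations in the two models, given the subgraph induced on $V$. For functions $f$ and $f'$ of the respective latent variables in $V$, put
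\[
\mathcal D_V(f,f')=\E_P\big(\langle f\rangle_V-\langle f'\rangle_V'\big)^2 .
\]

\emph{Step 1: removing a vertex.}
Let $i\in V$ and $W=V\setminus\{i\}$. Let $\E_q$ be expectation over independent $A_{ij}\sim\text{Bernoulli}(q_{ij})$, $j\in W$. Put $\chi_j=(A_{ij}-q_{ij})/\sqrt{q_{ij}(1-q_{ij})}$ and $\chi_J=\prod_{j\in J}\chi_j$. The likelihood ratio of $\text{Bernoulli}(p_{ij})$ to $\text{Bernoulli}(q_{ij})$ is $1+u_{ij}\chi_j\ge b$. Write $\E_i$ for integration over the prior of $x_i$, and define
\[
f_{i,J}=\E_i\Big[f\prod_{j\in J}u_{ij}\Big],\qquad
N(f)=\Big\langle\E_i\Big[f\prod_{j\in W}(1+u_{ij}\chi_j)\Big]\Big\rangle_W=\sum_{J\subset W}\langle f_{i,J}\rangle_W\,\chi_J .
\]
Then $Z=N(1)$ is the density, relative to $\E_q$, of the edges from $i$ to $W$ given the subgraph on $W$. Bayes' rule gives $\langle f\rangle_V=N(f)/Z$. Define $N'$ and $Z'$ likewise.

Put $\kappa=2/b$. We claim that any function $g=\sum_Jg_J\chi_J$ of these edges satisfies
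\begin{equation}
\label{eq:key}
\E_q\frac{g^2}{Z}\le2\sum_J\kappa^{|J|}g_J^2,
\end{equation}
and that the same holds with $Z'$. By Jensen's inequality it suffices to replace $Z$ by a product $\prod_j(1+u_j\chi_j)$ with fixed $u_j$. In one coordinate, writing $g_0+g_1\chi=g_0(1+u\chi)+(g_1-g_0u)\chi$ gives
\[
\E_q\frac{(g_0+g_1\chi)^2}{1+u\chi}=g_0^2+(g_1-g_0u)^2\,\E_q\frac{\chi^2}{1+u\chi}\le(1+\kappa u^2)g_0^2+\kappa g_1^2 .
\]
Inequalities between positive semidefinite forms are preserved by tensor products, and $\prod_j(1+\kappa u_j^2)\le\exp(\kappa\beta)\le2$ for small $\beta$. This proves \eqref{eq:key}.

Define
\[
\Delta(V,i)=\sum_{\emptyset\ne J\subset W}\kappa^{|J|}\mathcal D_W(1_{i,J},1'_{i,J}),\qquad \Delta^*=\max_{V,i}\Delta(V,i),
\]
where $1_{i,J}$ and $1'_{i,J}$ are formed from the constant function $1$ in the two models. By \eqref{eq:key}, both $\E_P\E_q(Z-Z')^2/Z$ and $\E_P\E_q(Z-Z')^2/Z'$ are at most $2\Delta^*$. The chain rule over the sets $V=[i]$, and the bound of $\KL$ by the $\chi^2$ divergence, give
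\begin{equation}
\label{eq:chain}
\KL(P\,\|\,P')\le2n\Delta^* .
\end{equation}
Next,
\[
\langle f\rangle_V-\langle f'\rangle'_V=\frac{N(f)-N'(f')}{Z}-\langle f'\rangle_V'\,\frac{Z-Z'}{Z}.
\]
Square this, integrate against $Z$ and use \eqref{eq:key}. We obtain
\begin{equation}
\label{eq:rec}
\mathcal D_V(f,f')\le4\sum_{J\subset W}\kappa^{|J|}\mathcal D_W(f_{i,J},f'_{i,J})+4\|f'\|_\infty^2\,\Delta^* .
\end{equation}

\emph{Step 2: iteration.}
Fix $V$ and $i$. List the vertices of a connected graph $H\ni i$ in $V$ by starting at $i$, and repeatedly appending the smallest unlisted vertex that has a listed neighbor. Call $(H,s)$ a \emph{state} if the set $S$ of the first $s$ vertices meets every edge of $H$. Let $f_{H,s}$ be $\prod_{jl\in E(H)}u_{jl}$ integrated over the priors of the latent variables in $S$, and put $\mathcal D(H,s)=\mathcal D_{V\setminus S}(f_{H,s},f'_{H,s})$. Then $\Delta(V,i)$ is the sum of $\kappa^{e(H)}\mathcal D(H,1)$ over the stars centered at $i$.

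If $s=v(H)$, then $\mathcal D(H,s)=(w(H)-w'(H))^2$. If $s<v(H)$, apply \eqref{eq:rec} at the next vertex $j$ of the list:
\[
\mathcal D(H,s)\le4\sum_{J\subset V\setminus(S\cup\{j\})}\kappa^{|J|}\mathcal D(H+J,s+1)+4(\beta/n)^{e(H)}\Delta^* .
\]
Here $H+J$ is $H$ with the edges from $j$ to $J$ added. The new edges avoid $S$, so they do not change the first $s+1$ vertices of the list. Also, $H$ can be recovered from $(H+J,s+1)$ as the set of edges that meet $S$. On iterating, each state is therefore reached at most once, with weight $4^{s-1}\kappa^{e(H)}$. Terminal states have $s-1\le e(H)$, and the others have $s\le e(H)$. Hence
\[
\Delta(V,i)\le\sum_{H\ni i}(4\kappa)^{e(H)}\big(w(H)-w'(H)\big)^2+2\Delta^*\sum_{H\ni i}(4\kappa\beta/n)^{e(H)} .
\]
By \eqref{eq:count}, the last term is at most $\Delta^*/2$ for small $\beta$. Take the maximum over $V$ and $i$, absorb this term, and use \eqref{eq:chain}. \hfill$\blacksquare$

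\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:pair} a).}
It suffices to prove the bound with $\eps=\eps_\gamma$ for an arbitrary common coloring. Revealing the color $a_i$ of every vertex can only increase the divergence. The colors contribute $n\KL(\bar\pi\|\bar\pi')\le Cn\eps$, since $|\bar\pi_a-\bar\pi'_a|\le\sqrt\eps$ and $\bar\pi'_a\ge b$.

Given the colors, the memberships are independent. Apply Proposition~\ref{prop:kl} with $q_{ij}=Q_{a_ia_j}$. We have $q_{ij}(1-q_{ij})\ge b^2\rho$, so $|u_{ij}|\le\sqrt\eps/b$, and the hypotheses hold when $n\eps$ is small. If $H$ is a tree, color it by the $a_i$. Then
\[
w(H)=t(H)\prod_{i\in V(H)}\bar\pi_{a_i}^{-1}\prod_{ij\in E(H)}\Big(\frac{\rho}{q_{ij}(1-q_{ij})}\Big)^{1/2}.
\]
With $v=v(H)$ we have $|t(H)-t'(H)|\le\eps^{v/2}$ and $|t'(H)|\le\eps^{(v-1)/2}$, so $|w(H)-w'(H)|\le C^v\eps^{v/2}$. For other graphs, use $|w(H)-w'(H)|\le2(\sqrt\eps/b)^{e(H)}$ and \eqref{eq:count}. The conditional divergence is at most
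\[
4n\sum_{v\ge2}C^vn^{v-1}\eps^v+C(n\eps)^3\le C(n\eps)^2
\]
when $n\eps$ is small. \hfill$\blacksquare$

\subsection{The upper bound}

We use Theorem 2.1 of \citet{le} in the following form. Consider a graph on $n_0$ vertices with independent edges of probabilities $p_{ij}$, and put $\bar d=n_0\max p_{ij}$. With probability at least $1-1/n_0$, if the edges at any set of at most $10n_0/\bar d$ vertices are deleted and $d'$ is the largest remaining degree, then the new adjacency matrix is within $C(\sqrt{\bar d}+\sqrt{d'})$, in spectral norm, of the expectation of the original one.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:embedding}.}
Given $\mathcal G$ and all memberships, different views use disjoint sets of edges. They are therefore independent of each other and of the graph on the non-anchors. If $\tau_i=x$, then $Y_i^l$ has mean
\[
z_x^l=L\rho^{-1/2}\sum_{j:\,\ell_j=l}B_{x\tau_j}\hat U_j
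\]
and a covariance $\Sigma_x^l$ of trace at most $L^2\sum_j|\hat U_j|^2=L^2D$. A product of two coordinates of $S$ has degree at most two in each $Y_i^l$. The first two conditional moments of $S$ thus agree with those in Model~\ref{mod:gmm}.

Let $P=(B_{\tau_i\tau_j})_{i,j\le n_0}$ and $\Pi=\hat U\hat U^T$. We claim that with probability at least $1-\alpha/9-1/n_0$,
\begin{equation}
\label{eq:proj}
\|(I-\Pi)P\|\le C\sqrt{n\rho}.
\end{equation}
If $bn_0\rho\le10$, this follows from $\|P\|\le n\rho$. Otherwise, condition on the memberships. Each anchor degree has mean and variance at most $n\rho/2$. By Chebyshev's inequality, the expected number of degrees above $2n\rho/\alpha$ is at most $\alpha/(9\rho)$. With probability at least $1-\alpha/9$, at most $1/\rho$ vertices are therefore trimmed. The quoted theorem gives $\|\tilde A-P\|\le C\sqrt{n\rho}$, since the diagonal of $P$ contributes at most $\rho$. As $P$ has rank at most $D$, we have $\|(I-\Pi)\tilde A\|=s_{D+1}(\tilde A)\le\|\tilde A-P\|$, and \eqref{eq:proj} follows.

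With probability tending to one, every block has at least $bn_0/2$ anchors. The vector $p_x=(B_{x\tau_j})_{j\le n_0}$ then occurs that many times as a column of $P$, so \eqref{eq:proj} gives $|(I-\Pi)p_x|\le C\sqrt\rho$. Put $\bar z_x=\rho^{-1/2}\hat U^Tp_x$. Then
\[
\sqrt{bn_0/2}\ \delta(x,y)\le\rho^{-1/2}|p_x-p_y|\le|\bar z_x-\bar z_y|+C .
\]
Finally, over the random labels, $z_x^l$ has mean $\bar z_x$ and $\E|z_x^l-\bar z_x|^2\le L\rho D$. By Markov's inequality, all these differences are at most a constant with probability at least $1-\alpha/9$. This gives \eqref{eq:adm}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:select} a).}
Since $\eps\le2$, we may assume that $n$ exceeds any given constant. Given $\mathcal G$, the vector $S-\mu$ lies in the range of $\Omega$ almost surely, and $(S-\mu)^T\Omega^+(S-\mu)$ has mean at most $p_*$. So \eqref{eq:C} fails with probability at most $\alpha/2$. Together with Proposition~\ref{prop:embedding}, this proves coverage.

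Now let $\theta,\theta'\in\mathcal C$, with admissible $\zeta,\zeta'$. Write $\E,\sd$ and $\E',\sd'$ for means and standard deviations in the two instances of Model~\ref{mod:gmm}. By \eqref{eq:C}, every linear combination $X$ of the coordinates of $S$ satisfies
\begin{equation}
\label{eq:compare}
|\E X-\E'X|\le C(\sd X+\sd'X).
\end{equation}
The rest of the proof is a deterministic consequence of \eqref{eq:adm} and \eqref{eq:compare}.

\emph{Step 1: colors.}
Let $\mathcal X$ be the disjoint union of the blocks of the two models, and write $z_x=z_x^1$ for $x\in\mathcal X$. Link $x$ and $y$ when $|z_x-z_y|\le4\Lambda$, and take the connected components as colors. Each color has diameter at most $8D\Lambda$. If $x$ and $y$ have different colors, then $|z_x^l-z_y^l|\ge|z_x-z_y|/2$ for every $l$. For a color $a$ and $s\in\mathcal X$, put
\[
r_a(s)=1+\min_{x\in a}|z_s-z_x| .
\]
Let $\E_s$ and $\|\cdot\|_s$ denote expectation and $L^2$ norm over the views of a vertex in block $s$.

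\emph{Step 2: unbiased color indicators.}
We construct a linear combination $h_a$ of multilinear monomials such that
\begin{equation}
\label{eq:h}
\E_sh_a=1\{s\in a\},\qquad\|h_a\|_s\le Cr_a(s)^{-m}\qquad\text{for all }s\in\mathcal X.
\end{equation}
For $x\in a$, $y\notin a$ and a view $l$, let
\[
g_{xy}^l=\frac{\langle Y^l-z_y^l,\ z_x^l-z_y^l\rangle}{|z_x^l-z_y^l|^2}.
\]
This has mean $1$ in block $x$ and mean $0$ in block $y$. By \eqref{eq:adm}, $\|g_{xy}^l\|_s\le C(1+|z_s-z_y|)/r_a(y)$. This bound is at most $C\max\{1,r_a(s)/r_a(y)\}$ in general, and at most $C/r_a(y)$ when $s=y$.

List the blocks outside $a$ as $y_1,y_2,\dots$, in increasing order of $r_a$. Let $w_x$ be the product of $2^{j-1}m$ factors $g^l_{xy_j}$ for each $j$. We use a different view for every factor and for every $x\in a$, which $L$ is large enough to allow. By independence of the views, $\E_xw_x=1$ and $\E_yw_x=0$ for $y\notin a$.

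Let $s=y_j$. Each factor belonging to an earlier $y_i$ has norm at most $Cr_a(s)$. Each factor belonging to $y_j$ has norm at most $C/r_a(s)$, and the later factors have bounded norm. Since $\sum_{i<j}2^{i-1}m-2^{j-1}m=-m$, we get $\|w_x\|_s\le Cr_a(s)^{-m}$. For $s\in a$ all factors have bounded norm, so the same bound holds. Therefore
\[
h_a=1-\prod_{x\in a}(1-w_x)
\]
satisfies \eqref{eq:h}.

Applying \eqref{eq:compare} to the average of $h_a$ over $I_1$ gives $|\bar\pi_a-\bar\pi'_a|\le Cn^{-1/2}$. One of these two weights is at least $b$, so for large $n$ each color contains blocks of both models.

\emph{Step 3: tree statistics.}
Choose a block $x_a$ of $\theta$ in each color, and put $Q_{aa'}=B_{x_ax_{a'}}$. For blocks $x,y$ of $\theta$ we have $|B_{xy}-Q_{aa'}|\le\sqrt\rho\,(\delta(x,x_a)+\delta(y,x_{a'}))$. By \eqref{eq:adm}, therefore,
\begin{equation}
\label{eq:res}
|B_{xy}-Q_{aa'}|\le\kappa\sqrt{\rho/n}\ r_a(x)\,r_{a'}(y)\qquad\text{for all }x,y,a,a',
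\end{equation}
with a constant $\kappa\ge1$. For a colored tree $T$ on $[v]$ with $v\le m+1$, define
\[
X_T=\underset{i_1\in I_1,\dots,i_v\in I_v}{\operatorname{avg}}\ \prod_uh_{a_u}(Y_{i_u})\prod_{uw\in E(T)}\frac{A_{i_ui_w}-Q_{a_ua_w}}{\sqrt\rho}.
\]
This is a linear combination of the coordinates of $S$. By \eqref{eq:h}, $\E X_T=t(T)$ and $\E'X_T=t'(T)$. We claim that in any model satisfying \eqref{eq:res} with some $\kappa\ge1$,
\begin{equation}
\label{eq:var}
\sd X_T\le C\kappa^{e(T)}n^{-v/2}.
\end{equation}

Consider two terms of the average whose indices agree exactly in the positions $O\subset[v]$. If $O$ is empty, the terms are independent. Otherwise their covariance is at most the expectation of their product, which we bound given the memberships.
\begin{itemize}
\item An edge with both ends in $O$ contributes $\E(A_{ij}-Q_{aa'})^2/\rho\le2$. There are at most $|O|-1$ such edges.
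\item Each of the other edges, of which there are at least $2(v-|O|)$ in the two terms together, contributes at most $\kappa n^{-1/2}$ times the values of $r_{a_u}$ at its two ends.
\item An unshared vertex contributes zero unless it has the prescribed color, in which case $r_{a_u}=1$.
\item A shared vertex contributes at most $Cr_{a_u}^{-2m}$. This absorbs the factors from its at most $2m$ edges.
\end{itemize}
The covariance is thus at most $C\kappa^{2e(T)}n^{-(v-|O|)}$. The proportion of pairs of terms with overlap $O$ is at most $Cn^{-|O|}$, and \eqref{eq:var} follows.

\emph{Step 4: conclusion.}
Define $Q'$ from $\theta'$ as $Q$ was defined from $\theta$, and put $\eta=\sqrt{n/\rho}\,\|Q-Q'\|_\infty$. Then $B'$ and $Q$ satisfy \eqref{eq:res} with $\kappa=C(1+\eta)$. Let $T$ be the single edge colored by a pair at which $|Q-Q'|$ is largest. Then $|t(T)-t'(T)|\ge(b^2\eta-C)n^{-1/2}$. By \eqref{eq:compare} and \eqref{eq:var}, this difference is at most $C(1+\eta)/n$. Hence $\eta\le C$ for large $n$.

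Both models now satisfy \eqref{eq:res} with the same $Q$ and a constant $\kappa$. So $\|R\|_\infty$ and $\|R'\|_\infty$ are at most $Cn^{-1/2}$. By \eqref{eq:compare} and \eqref{eq:var}, $|t(T)-t'(T)|\le Cn^{-v(T)/2}$ whenever $e(T)\le m$.

Apply Lemma~\ref{lem:finite} on $\mathcal X$, taking $\mathsf U$ block diagonal with blocks $(\sqrt nR_{xy}\pi_y)$ and $(\sqrt nR'_{xy}\pi'_y)$. The inner product of $f_T$ with the vector $(\pi,-\pi')$ is $n^{e(T)/2}(t(T)-t'(T))$. Its absolute value is at most $Cn^{-1/2}$ when $e(T)\le m$, and hence at most $C^{v(T)}n^{-1/2}$ for all $T$. Therefore $\eps_\gamma\le C/n$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:pair} b) and of Theorem~\ref{thm:select} b), c).}
If $n\eps(\theta,\theta')>C_\alpha$, then $\mathcal C$ cannot contain both models. The test that decides for $\theta$ exactly when $\theta\in\mathcal C$ therefore has both errors at most $\alpha$. The last assertion of Theorem~\ref{thm:pair} follows from parts a) and b), Pinsker's inequality and $\eps\le2$.

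If $\theta\in\mathcal C$ and $n>C_\alpha N_d(\theta)$, then $\mathcal C$ contains no model of smaller rank. The same argument applies to $K$, which proves Theorem~\ref{thm:select} b). For part c) we may assume $n<c_0N_d(\theta)$, by enlarging $C$. If $d(\theta')<d(\theta)$, honesty gives $P^n_{\theta'}(\tilde d=d(\theta))\le\alpha$. Let $\eps(\theta,\theta')$ approach $1/N_d(\theta)$, and apply Theorem~\ref{thm:pair} a) and Pinsker's inequality. The proof for $K$ is identical. \hfill$\blacksquare$

\subsection{The dimension}

\noindent\textbf{Proof of Theorem~\ref{thm:dim}.}
We prove two implications, for real $n\ge1/\rho$ and a large constant $C_1\ge1$.

(i) If $s_d(M_n)\ge\sqrt\rho/n$, then $N_d\le Cn$.

(ii) If $s_d(M_n)<\sqrt\rho/n$ and $n\rho\ge C_1$, then $N_d\ge n/C$.

\noindent These suffice. Let $N^*$ be the infimum in the theorem. Then $N^*\ge1/\rho$, and (i) gives $N_d\le CN^*$. Moreover, either $N^*\le2C_1/\rho$, or (ii) applies at $n=N^*/2$.

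We work in $L^2(\pi)$ and put $\eta=n^{-1/2}$. Let $\mathsf B$ be the operator with kernel $\sqrt{n/\rho}\,B$. The operator $\mathsf U$ has kernel $\sqrt nR$, and the kernel of $\mathsf B-\mathsf U$ depends only on colors. Therefore
\begin{equation}
\label{eq:M}
\sqrt{n/\rho}\,M_n=\sqrt{n/\rho}\begin{pmatrix}Q&0\\0&0\end{pmatrix}+\big(\langle f,\mathsf Ug\rangle\big)_{f,g\in\mathcal F_n}.
\end{equation}

\emph{Proof of (i).}
Suppose that $\theta$ and $\theta'$ have a common coloring with $\eps_\gamma\le\epsilon/n$, where $\epsilon\le1/4$. Blocks of $\theta$ with the same color have $\delta\le n^{-1/2}$. The coloring that defines $M_n$ is thus obtained by merging colors of $\gamma$. Merge the colors of $\theta'$ in the same way, and use the same $Q$ to build a matrix $M'_n$ from $\theta'$. It has rank at most $d(\theta')$, and it satisfies \eqref{eq:M} with the same first term.

If $T$ has root color $a$, then $\E_\pi[f_T\mid\text{color}]=n^{e(T)/2}t(T)1_a/\bar\pi_a$. Each entry of the second term in \eqref{eq:M} is therefore a fixed polynomial in the $1/\bar\pi_a$ and in the numbers $n^{e(T)/2}t(T)$ with $e(T)\le2m+1$. By Lemma~\ref{lem:merge}, these quantities are bounded in both models and differ by at most $C\sqrt{\epsilon/n}$. Hence $\|M_n-M_n'\|\le C\sqrt{\epsilon\rho}/n$. For a small constant $\epsilon$ this is less than $s_d(M_n)$, which forces $d(\theta')\ge d$.

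\emph{Proof of (ii).}
Let $F$ be the operator whose columns are the functions in $\mathcal F_n$, and put $\Gamma=FF^*$. The matrix $\sqrt{n/\rho}\,M_n=F^*\mathsf BF$ has the same nonzero singular values as $\Gamma^{1/2}\mathsf B\Gamma^{1/2}$. The hypothesis thus says that $s_d(\Gamma^{1/2}\mathsf B\Gamma^{1/2})<\eta$.

By Lemma~\ref{lem:finite}, every tree function has the form $f_T=F\beta_T$ with $|\beta_T|\le C^{v(T)}$. In particular $\mathsf UF=FG$ with $\|G\|\le C$. It follows that
\begin{equation}
\label{eq:closure}
|\langle f_T,w\rangle|\le C^{v(T)}\|\Gamma^{1/2}w\|\quad\text{for all }w,\qquad \mathsf U\Gamma\mathsf U\preceq C\Gamma .
\end{equation}
Each $1_a$ is an eigenvector of $\Gamma$ with eigenvalue $1/\bar\pi_a\ge1\ge\eta$. Let $J$ be the positive part of $\sqrt\eta\,I-\Gamma^{1/2}$, and put $\Phi=\Gamma^{1/2}+J$. The range of $J$ is orthogonal to all $1_a$, so $\mathsf BJ=\mathsf UJ$. Also $\|J\|\le\sqrt\eta$ and $\|\Gamma^{1/2}J\|\le\eta$. By \eqref{eq:closure},
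\[
\|\Gamma^{1/2}\mathsf BJ\|^2=\|J\mathsf U\Gamma\mathsf UJ\|\le C\eta^2,\qquad\|J\mathsf BJ\|\le C\eta .
\]
Hence $s_d(\Phi\mathsf B\Phi)\le C\eta$.

As $\Phi$ is invertible, $\Phi\mathsf B\Phi$ has rank exactly $d$. Let $\lambda_*$ be its nonzero eigenvalue of least modulus, with unit eigenvector $\psi$, and put $w=|\lambda_*|^{1/2}\Phi^{-1}\psi$. Since $\|\Phi^{-1}\|\le\eta^{-1/2}$ and $\|\Gamma^{1/2}\Phi^{-1}\|\le1$, we have $\|w\|\le C$ and $\|\Gamma^{1/2}w\|\le C\sqrt\eta$. The entries of $w$ are bounded, because $\pi_x\ge b$. The matrix
\[
B'=B-\operatorname{sign}(\lambda_*)\sqrt{\rho/n}\ ww^T
\]
has rank $d-1$. It satisfies $\|B'-B\|_\infty\le b\rho$ if $C_1$ is large, so $\theta'=(\pi,B')\in\Theta$.

Give $\theta'$ the same colors and the same $Q$ as $\theta$. Both residuals are at most $Cn^{-1/2}$, and $\sqrt nR'=\sqrt nR\mp ww^T$. Expand $n^{e(T)/2}(t'(T)-t(T))$ over the nonempty set of edges that carry $ww^T$. Deleting these edges splits $T$ into components, and the term factors over them. At least two components touch exactly one deleted edge. Each of these contributes a factor $\langle f_{T'},w\rangle$, where $T'$ is the component rooted at that edge. By \eqref{eq:closure}, such a factor is at most $C^{v(T')}\sqrt\eta$ in absolute value. The other components together contribute at most $C^{v(T)}$. Hence $|t(T)-t'(T)|\le C^{v(T)}n^{-v(T)/2}$, and $\eps(\theta,\theta')\le C/n$. \hfill$\blacksquare$

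\subsection{The examples}

\noindent\textbf{Proof of Corollary~\ref{cor:two}.}
Let $(1,\psi)$ be an orthonormal basis of $L^2(\pi)$. In this basis the operator with kernel $B$ has the matrix $\left(\begin{smallmatrix}\bar p&a_0\\a_0&\lambda_0\end{smallmatrix}\right)$, where $\bar p\asymp\rho$ and $|a_0|\asymp a$. Its norm is of order $\rho$, so $\lambda\asymp|\lambda_0-a_0^2/\bar p|$. It follows that
\[
n_c:=\delta(1,2)^{-2}\asymp\frac{\rho}{a_0^2+\lambda_0^2}\asymp\frac{\rho}{a^2+\lambda^2}.
\]
For $n>n_c$ there are two colors and $R=0$, so $s_2(M_n)=\lambda$.

For $n\le n_c$ there is one color, and $\mathsf U=\sqrt{n/\rho}\left(\begin{smallmatrix}0&a_0\\a_0&\lambda_0\end{smallmatrix}\right)$ is bounded. Each centered tree function is a multiple of $\psi$. The multiplier is a polynomial in the entries of $\mathsf U$ which vanishes when $a_0=0$, and for the single edge it equals $a_0\sqrt{n/\rho}$. Thus $\Gamma=\operatorname{diag}(1,\phi^2)$ with $\phi^2\asymp na^2/\rho\lesssim1$. Comparing the determinant with the norm gives $s_2(M_n)\asymp\lambda na^2/\rho$.

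Up to constants, the condition $s_2(M_n)\ge\sqrt\rho/n$ therefore reads $n\ge\sqrt\rho/\lambda$ when $n>n_c$, and $n\ge\rho^{3/4}/(a\sqrt\lambda)$ when $n\le n_c$. The first $n$ satisfying it is of order $\max\{\sqrt\rho/\lambda,\min\{\rho^{3/4}/(a\sqrt\lambda),n_c\}\}$. Here $n_c$ may be replaced by $\rho/\lambda^2$, because $\rho^{3/4}/(a\sqrt\lambda)$ is the geometric mean of $\sqrt\rho/\lambda$ and $\rho/a^2$. Theorem~\ref{thm:dim} now gives the result. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:split}.}
We have $q\ge2$, because a point mass matches the mean. Also $q$ is finite, because a law with $j$ atoms is determined by its moments up to degree $2j$. Color each block by its parent position, and put $Q_{aa'}=\rho\langle\nu_a,\nu_{a'}\rangle$.

Form $\theta'$ by replacing the law of $\xi$ with a simpler law that matches its moments up to degree $q-1$. Both residuals are $O(\omega)$. The moment $t(T)$ involves moments of $\xi$ of degree at most $e(T)$, so $t(T)=t'(T)$ unless $e(T)\ge q$. Hence $\eps(\theta,\theta')\le C\omega^{2q/(q+1)}$, which is the lower bound on $N_K$.

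Conversely, suppose that along a sequence $\omega\to0$ there are models $\theta'$ with $K(\theta')<K(\theta)$ and colorings with $\eps_\gamma\le\eps_1=o(\omega^{2q/(q+1)})$. We may take $\eps_1\ge\omega^2$. For small $\omega$, the coloring by parent position is obtained by merging colors of $\gamma$. In that coloring, Lemma~\ref{lem:merge} gives $\|R'\|_\infty\to0$ and $|t(T)-t'(T)|\le C^{v(T)}\eps_1^{v(T)/2}$. Blocks of $\theta'$ with different colors then have different rows, so color $1$ contains fewer than $j$ distinct rows of $B'$.

For a block $x$ of color $1$, let $g(x)\in\R^r$ have coordinates $\omega^{-1}\sum_{y:\,\sigma(y)=a}\pi_yR_{xy}$, and define $g'$ likewise. As $\xi$ is centered, $g=G\xi$, where $G\xi=(\sqrt\rho\,\bar\pi_a\langle\xi,\nu_a\rangle)_a$ is injective. Consider the stars with center of color $1$ and $i\le q$ leaves. They show that the moments of degree $i$ of $g$ and $g'$ on color $1$ differ by $O(\eps_1^{(i+1)/2}\omega^{-i})=o(1)$.

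The function $g'$ takes fewer than $j$ values, each with weight at least $b$, and the second moments show that these values are bounded. Along a subsequence, the conditional law of $g'$ on color $1$ converges to a law with the same moments as $G\xi$ up to degree $q$. The second moments force this limit to be supported on the range of $G$. Its preimage is a simpler law, contrary to the definition of $q$. \hfill$\blacksquare$

\end{document}
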